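# On global stabilisation and spike cost with uncoupled neurons and prescribed impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for spiking controllers are usually inherited from an analogue controller that the spikes emulate. This work determines what can be achieved when the impulses, thresholds and leakage constants are prescribed and no analogue reference is available. The controller consists of uncoupled leaky integrate-and-fire units whose inputs are smooth functions of the full state. The plant is nonlinear, has $m$ constant input directions, and is subject to bounded disturbances with convex velocity sets. If the sums of the impulses are dense in the input space, we prove that the units globally practically stabilise every plant that any causal controller can. In particular, $m+1$ units suffice, and their impulses need not be small. If there is an unactuated direction, density is also necessary for this property. We then admit all impulses that positively span the input space, provided that only one of several simultaneous impulses is applied. For all but countably many levels of additive disturbance, the units then have the same infimal worst-case long-run cost, counting state error and spikes, as arbitrary causal controllers with the same impulses.

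## I. Introduction

A spiking controller acts through a few fixed impulses and decides only when to apply them. Event-based impulses can outperform periodic ones [2], and integrate-and-fire units are a simple and biologically motivated way to time them. Such a unit has one scalar memory and no model of the plant. It is therefore natural to ask how much is lost by using it in place of a general controller.

Most existing guarantees concern particular designs. A scalar linear loop was analysed in [3], and emulation of analogue feedback was developed for linear plants in [4] and for nonlinear plants with a spike decoder in [5]. Eilers, Stapmanns, Dias and Pfister [1] observed that the jumps of the state and of the neuronal variables cancel in a linear combination. They deduced global practical stability from input-to-state stability (ISS) of an associated analogue system. The sequel [6] also treats drifts of bounded displacement, for which direct emulation fails. Other designs use graded impulses [7] or greedy spiking rules [8].

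The conclusion of [1] asks whether analogue stability is necessary, how history, connections, synaptic kernels and refractoriness can be included, and which plants and costs favour spikes. We approach these questions by comparing the controller of [1] with *all* causal controllers. Only its input function, which reads the full state, is left free.

Our first result is that an arithmetic property of the impulses decides whether anything is lost. If their sums are dense in the input space, the units globally practically stabilise every disturbed plant that some causal controller can (Theorem 4). Otherwise, and if there is an unactuated direction, some plant is stabilised by linear feedback but by no train of these impulses (Theorem 7). Our second result concerns cost. Suppose that the impulses positively span the input space and are applied one at a time. Then the units come arbitrarily close to the worst-case long-run cost of any causal controller that uses the same impulses and tolerates a slightly larger disturbance (Theorem 12).

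The closest results outside spiking control show that asymptotic controllability implies stabilisability by discontinuous [9], patchy [10] or hybrid feedback [11]. These choose their input values freely, and the hybrid feedback uses a logic variable. Here both the inputs and the memory are prescribed. The distinction between dense and discrete reachable sets is familiar from quantised control [12]. Our proofs borrow the guide construction of differential games [13], the flow-or-jump inequalities of impulse control [14], the ordering of patches from [10], and the idea of [1] of correcting by the neuronal variables.

Section II defines the two classes of controllers. Section III treats stability (III-A), inter-event times (III-B) and costs (III-C). Section IV gives a plant that two units stabilise but no continuous controller does, and Section V concludes. The Appendix constructs the Lyapunov function.

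## II. Preliminaries

### A. Notation and definitions

The set $\mathbb N$ contains zero. Smooth means $C^\infty$, and a function is proper if its sublevel sets are compact. The distance from $x$ to a set $\mathcal A$ is $|x|_{\mathcal A}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1].

The input matrix $B\in\mathbb R^{K\times N}$ has non-zero columns $B_i$, and $B_S:=\sum_{i\in S}B_i$. Its range is the input space $\mathcal U$, of dimension $m$. We split a state as $x=p+v$, with $v\in\mathcal U$ and $p\perp\mathcal U$. Let $\mathcal G$ be the closure of $B\mathbb N^N$.

**Definition 1 (Balanced and dense impulses):** The matrix $B$ is *balanced* if $B\mathbb R^N_{\ge0}=\mathcal U$, or equivalently if $Ba=0$ for some $a$ with positive entries. It is *dense* if $\mathcal G=\mathcal U$.

For balanced $B$ we put
$$b:=\max_{a\in[0,1]^N}\|Ba\|,\qquad \kappa:=\min_{v\in\mathcal U,\ \|v\|=1}\ \max_i\,(-B_i^\top v)>0,\qquad c(B):=\frac{b^2}{\kappa}+2b .$$

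**Lemma 2 (Arithmetic of the impulses):**

1. If $B$ is balanced, then $\mathcal G$ is a group.
2. $B$ is dense if and only if it is balanced and no non-zero $w\in\mathcal U$ satisfies $B^\top w\in\mathbb Z^N$.
3. If $B$ is dense, columns can be discarded so that $\mathcal G$ is unchanged and $Bn\ne0$ for every non-zero vector $n$ of non-negative integers.

*Proof:* 1) Let $Ba=0$ with $a>0$. Dirichlet's approximation theorem gives $k_j\to\infty$ and integer vectors $n^j$ with $k_ja-n^j\to0$. Eventually $n^j$ has positive entries, so $-B_i=\lim_jB(n^j-e_i)\in\mathcal G$. Hence $\mathcal G$ is the closure of $B\mathbb Z^N$.

2) A dense matrix is balanced, because $B\mathbb R_{\ge0}^N$ is closed. A closed subgroup of $\mathcal U$ is proper exactly when some non-zero $w\in\mathcal U$ has integer inner product with all its elements [17].

3) Take a minimal set of columns with $\mathcal G=\mathcal U$, and suppose that $Bn=0$ for some non-zero $n\in\mathbb N^N$. For $i\ne j$ in the support of $n$, part 2 shows that $n_je_i-n_ie_j$ is not in $B^\top\mathcal U=(\ker B)^\perp$. We can thus choose $a>0$ in $\ker B$ such that the ratios $a_i/n_i$ on the support of $n$ are distinct. Let $j$ give the smallest ratio.

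The vector $a-(a_j/n_j)n\in\ker B$ vanishes at $j$ and is positive elsewhere. The other columns span $\mathcal U$ because $n_j>0$, so they are balanced. If $w\in\mathcal U$ has integer inner products with them, then $B^\top(n_jw)\in\mathbb Z^N$, and so $w=0$. They are therefore dense, contradicting minimality. ∎

A dense matrix has at least $m+1$ columns. An example is any non-zero multiple of $[e_1,\dots,e_m,-\omega]$, where $1,\omega_1,\dots,\omega_m$ are positive and rationally independent.

### B. Control loop and state dynamics

We study the loop of [1] with a disturbance,
$$\dot x=f(x,d)+Bs,\qquad \dot z=-\Lambda z+g(x)-\Theta s. \tag{1}$$
The disturbance $d$ is measurable with values in a compact set $\Omega$. Throughout, $f$ is continuous and locally Lipschitz in $x$ uniformly in $d$, and each set $f(x,\Omega)$ is convex. A *free motion* is a solution of $\dot x=f(x,d)$.

The thresholds $\Theta=\operatorname{diag}(\theta_i)$, $\theta_i>0$, and the leakage constants $\Lambda=\operatorname{diag}(\lambda_i)$, $\lambda_i\ge0$, are arbitrary and fixed. The input function is $g:\mathbb R^K\to\mathbb R^N_{\ge0}$, and the initial values $z_i(0)\in[0,\theta_i)$ are arbitrary.

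An event occurs at time $t$ if $S=\{i:z_i(t^-)=\theta_i\}$ is non-empty. The units in $S$ are then reset to zero and $x$ jumps by $B_S$. We also consider the *arbitrated* loop, in which all units in $S$ are reset but only the impulse with the lowest index is applied. The loop is not arbitrated unless we say so. The *admissible* sets are the non-empty sets of indices, or the singletons in the arbitrated loop.

The loop is *globally practically asymptotically stable* if there are $\beta\in\mathcal{KL}$ and $r\ge0$ such that all solutions exist for $t\ge0$ and satisfy
$$\|x(t)\|\le\beta(\|x_0\|,t)+r. \tag{2}$$
Given a continuous function $\mu>0$, a *$\mu$-perturbed solution* uses the input $g(x+e)$, with $e$ measurable and $\|e(t)\|\le\mu(x(t))$. Each of its jumps may also differ from the nominal one by at most $\mu(x(t^-))$.

**Definition 3 (Causal controller, cf. [16]):** A causal controller assigns to each pair $(x_0,d)$ a right-continuous function $U:[0,\infty)\to\mathcal U$ with left limits. Disturbances that agree almost everywhere on $[0,t]$ must yield functions that agree on $[0,t]$. The state is
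$$x(t)=x_0+\int_0^tf(x,d)\,\mathrm d\tau+U(t).$$
The controller *achieves* $(\beta,r)$ if $\beta\in\mathcal{KL}$, $\beta(\sigma,0)\ge\sigma$ for all $\sigma$, and (2) holds for all $x_0$, $d$ and $t$. It *stabilises* the plant if it achieves some such pair.

Here $U$ is the integrated input. The definition covers analogue, sampled, hybrid and impulsive controllers, with any memory and with exact knowledge of the past disturbance. It includes (1) and connected spiking networks.

## III. Theoretical results

### A. Stability

**Theorem 4 (Dense impulses suffice):** Let $B$ be dense. There is a constant $c$, depending only on $B$, with the following property. Suppose that some causal controller achieves $(\beta,r)$, and let $R>r+\beta(r,0)$. Then there are a smooth input function $g$, a function $\beta'\in\mathcal{KL}$ and a continuous $\mu>0$ such that every maximal $\mu$-perturbed solution of (1) exists for all $t\ge0$ and satisfies
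$$\|p(t)\|\le\beta'(\|x_0\|,t)+R,\qquad \|v(t)\|\le\beta'(\|x_0\|,t)+R+c. \tag{3}$$
In particular, some smooth $g$ makes (1) globally practically asymptotically stable if and only if some causal controller stabilises the plant.

If $r=0$, then $R$ can be arbitrarily small. The size of the impulses therefore does not limit the accuracy of the unactuated coordinates.

The proof uses two lemmas. The first gives a smooth function that can be decreased at every state, either by waiting or by an impulse.

**Lemma 5 (Flow-or-jump Lyapunov function):** Let $B$ be balanced. Assume that $Bn\neq0$ for all non-zero $n\in\mathbb N^N$, or that the loop is arbitrated. Let a causal controller with values in $\mathcal G$ achieve $(\beta,r)$, and let $R>r+\beta(r,0)$. Then there are a compact set $\mathcal A$ with
$$0\in\mathcal A\subset\{\|p\|<R,\ \|v\|<R+c(B)\},$$
closed sets $\mathcal D_1,\dots,\mathcal D_N$, a smooth function $W$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that
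$$\alpha_1(|x|_{\mathcal A})\le W(x)\le\alpha_2(|x|_{\mathcal A})\quad\text{for all }x, \tag{4}$$
$$\nabla W(x)\cdot f(x,d)\le-W(x)\quad\text{for }x\notin\textstyle\bigcup_i\mathcal D_i,\ d\in\Omega, \tag{5}$$
$$W(x+B_S)\le W(x)/2\quad\text{for admissible }S\text{ and }x\in\textstyle\bigcap_{i\in S}\mathcal D_i. \tag{6}$$

The proof is in the Appendix. Note that (6) covers simultaneous events. The regions in which the units are driven generally overlap, and two individually useful impulses could otherwise have a harmful sum.

The second lemma accounts for the time a unit needs to charge. As in [1], we correct by the neuronal variables, but we apply the correction to the Lyapunov function instead of the state.

**Lemma 6 (Neuronal implementation):** Let $P$ be locally Lipschitz, and let $\mathcal D_i$ be closed sets such that $P(x+B_S)\le P(x)-1$ for admissible $S$ and $x\in\bigcap_{i\in S}\mathcal D_i$. Let $\omega\ge0$ be continuous, let $0<\eta<1/2$, and define
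$$P_c:=P(x)-\eta'\sum_i\frac{z_i}{\theta_i},\qquad \eta':=\frac{\eta}{N+\operatorname{tr}\Lambda},$$
so that $P-\eta\le P_c\le P$. There are a smooth $g$ and a continuous $\mu>0$ such that, along every $\mu$-perturbed solution:

1. $P_c$ drops by at least $1-2\eta$ at each event;
2. $\dot P_c\le\frac{\mathrm d}{\mathrm dt}P(x)+\eta$ at almost every time;
3. $\dot P_c\le-\omega(x)$ at almost every time with $x\in\bigcup_i\mathcal D_i$.

*Proof:* There is a continuous $\mu_0>0$ such that
$$P(x+q)\le P(x)-1+\eta \tag{7}$$
whenever $S$ is admissible, $|x|_{\mathcal D_i}\le\mu_0(x)$ for all $i\in S$, and $\|q-B_S\|\le\mu_0(x)$. Indeed, a positive constant works on each closed ball, since otherwise a limit point would violate the hypothesis. We take a positive continuous minorant of these constants.

Let $\mathcal O_i:=\{x:|x|_{\mathcal D_i}<\mu_0(x)\}$. Choose a smooth $\chi_i\ge0$ with support in $\mathcal O_i$ that equals one on a neighbourhood of $\mathcal D_i$. By compactness on balls again, there is a continuous $\mu$ with $0<\mu\le\min(1,\mu_0)$ such that, for $\|e\|\le\mu(x)$,
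$$\chi_i(x+e)=1\ \text{ if }x\in\mathcal D_i,\qquad \chi_i(x+e)=0\ \text{ if }x\notin\mathcal O_i .$$
Between events we have $\frac{\mathrm d}{\mathrm dt}P(x)\le h(x)$ for some locally bounded $h\ge0$. Set $g_i:=a\chi_i$, where the smooth positive function $a$ satisfies
$$\eta'a(x+e)/\theta_i\ge h(x)+\eta+\omega(x)\quad\text{for all }i\text{ and }\|e\|\le1 .$$
Claims 2 and 3 follow from
$$\dot P_c=\tfrac{\mathrm d}{\mathrm dt}P(x)+\eta'\sum_i\frac{\lambda_iz_i-g_i(x+e)}{\theta_i}.$$
A unit that reaches its threshold at time $t$ has positive input at earlier times arbitrarily close to $t$. Hence $x(t^-)\in\overline{\mathcal O_i}$ for each firing unit, and (7) applies to the jump. The resets raise $P_c$ by at most $\eta$, which proves claim 1. ∎

*Proof of Theorem 4:* Discard columns as in Lemma 2, and give the discarded units zero input. Let $c:=c(B)$ for the remaining matrix, and apply Lemma 5. After multiplying $W,\alpha_1,\alpha_2$ by a large constant, the closed $\alpha_1^{-1}(3)$-neighbourhood of $\mathcal A$ still lies in $\{\|p\|<R,\ \|v\|<R+c\}$.

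By (6), Lemma 6 applies to $P=W$ and the sets $\mathcal D_i\cap\{W\ge2\}$. Take $\omega=W$ and $\eta=1/4$. Then $W_c$ decreases at events, and (5) gives
$$\dot W_c\le-W+1/4\quad\text{whenever }W\ge2. \tag{8}$$
Thus $\dot W_c\le-W_c/2$ whenever $W_c\ge2$. It follows that $W_c(t)\le\max\{W(x_0)e^{-t/2},2\}$, and hence
$$W(x(t))\le\max\{2W(x_0)e^{-t/2},\,3\}. \tag{9}$$
The state and the inputs of the units are therefore bounded. Events cannot accumulate, so the solution exists for all time. Since $0\in\mathcal A$, (4) and (9) give
$$|x(t)|_{\mathcal A}\le\alpha_1^{-1}\big(2\alpha_2(\|x_0\|)e^{-t/2}\big)+\alpha_1^{-1}(3),$$
which implies (3). The converse holds because (1) is itself a causal controller. ∎

**Theorem 7 (Density is necessary):** Let $m<K$, and suppose that $B$ is not dense. Then there is a smooth undisturbed plant that is globally asymptotically stabilised by linear feedback with values in $\mathcal U$, but has an initial state from which it diverges under every train of the impulses $B_i$.

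*Proof:* If $B$ is not balanced, separation gives a non-zero $w\in\mathcal U$ with $B^\top w\ge0$. The plant $f(x)=v-p$ is stabilised by $u=-2v$. Under impulses, $w^\top v(t)\ge e^tw^\top v_0$, which diverges if $w^\top v_0>0$.

If $B$ is balanced, Lemma 2 gives a non-zero $w\in\mathcal U$ with $B^\top w\in\mathbb Z^N$. Let $f(x)=-\cos(2\pi w^\top v)\,p$. Under $u=-v$, the origin is locally stable and the cosine tends to one along every solution, so the origin is globally asymptotically stable. Under impulses, $w^\top v$ is constant modulo one. If $w^\top v_0=1/2$, then $\dot p=p$ for all time, and we take $p_0\ne0$. ∎

For $m<K$, the least number of fixed impulses that serves every stabilisable plant is therefore exactly $m+1$. Plants that are not control-affine are covered when the spikes pass through a synaptic filter whose state the units can read.

**Corollary 8 (Filtered spikes):** Consider $\dot p=F(p,v)$, with $F$ locally Lipschitz and $v\in\mathbb R^m$. Suppose that there are $\beta_0\in\mathcal{KL}$ and $M\ge0$ such that every $p_0$ admits a piecewise constant input with
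$$\|p(t)\|\le\beta_0(\|p_0\|,t),\qquad\|v(t)\|\le\beta_0(\|p_0\|,t)+M .$$
Let $\dot v=-\alpha v+Bs$, where $\alpha\ge0$ and $B\in\mathbb R^{m\times N}$ is dense of rank $m$. For every $\varepsilon>0$, some smooth $g(p,v)$ makes the loop globally practically asymptotically stable with $\limsup_{t\to\infty}\|p(t)\|\le\varepsilon$.

*Proof:* Use the coordinates $(p,\zeta v)$ with $0<\zeta\le1$. Take the given input to be right-continuous, and set $U(t)=\zeta\big(v(t)-v_0+\alpha\int_0^tv\big)$. This controller achieves $(\beta,\zeta M)$ with $\beta(\sigma,t)=2\beta_0(\sigma,t)+\sigma e^{-t}$. Choose $\zeta$ with $\zeta M+\beta(\zeta M,0)<\varepsilon$, and apply Theorem 4 with $R=\varepsilon$. ∎

**Remark 9 (Relation to earlier guarantees):** The nonlinear theorem of [1] and Theorem 2 of [6] certify a given $g$. They require the analogue system with feedback $k=B\Theta^{-1}g$ to be ISS, and their ultimate bounds involve its gains and the leakage. Theorem 4 selects $g$ under a condition that is also necessary. For $r=0$, its ultimate bound depends on neither the plant nor the leakage. Moreover, $\mu$ is bounded below on compact sets. For any bounded set of initial states, the same $g$ therefore works for all matrices close enough to $B$, including rational ones.

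### B. Minimum inter-event times

As in [1], the bounds concern each unit separately.

**Theorem 10 (Inter-event times and refractoriness):** Take $g$ from Theorem 4 and a bounded set of initial states. There is $\tau>0$ such that consecutive events of each unit are at least $\tau$ apart. Moreover, (3) remains valid for these initial states if each unit is held at zero for a time of at most $\tau$ after each of its events.

*Proof:* Let $W_0$ bound $W$ on the initial states, and let $X:=\{W\le\max(2W_0,3)+1\}$. By (9), the state stays in $X$. If $g_+>0$ bounds all $g_i$ within distance one of $X$, then unit $i$ needs at least the time $\theta_i/g_+$ to recharge.

For the second claim, let $\rho_i(t)$ be the remaining refractory time of unit $i$. Put
$$h:=\max_{X\times\Omega}\big(|\nabla W\cdot f|+W+1\big),\qquad\widetilde W:=W_c+h\sum_i\rho_i,$$
and require $Nh\tau\le1/4$. Then $|\widetilde W-W|\le1/4$, and $\widetilde W$ decreases at events. While $x\in X$, inequality (8) holds for $\widetilde W$: if some unit is refractory, this follows from the choice of $h$, and otherwise it follows as before. Hence $\widetilde W(t)\le\max\{W(x_0)e^{-t/2},9/4\}$. This gives (9), so the state never leaves $X$ and (3) holds. ∎

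### C. Extension to commensurate impulses and control costs

In this subsection the loop is arbitrated. This lets us treat every balanced matrix, including the usual pair $B=[\alpha,-\alpha]$.

**Theorem 11 (Balanced impulses):** Let $B$ be balanced. Some smooth $g$ makes the arbitrated loop globally practically asymptotically stable if and only if some causal controller with values in $\mathcal G$ stabilises the plant.

*Proof:* Repeat the proof of Theorem 4 without discarding columns, using the arbitrated case of Lemma 5. ∎

We next ask whether the units waste spikes. Let $\ell\ge0$ be a continuous state cost, let $n(T)$ count the impulses applied up to time $T$, and put
$$J(T):=\int_0^T\ell(x(t))\,\mathrm dt+n(T).$$
A causal controller is *impulsive* if $U(0)=0$, $U$ is piecewise constant, and each jump of $U$ is a column of $B$.

For $\delta\ge0$, consider the drift $f(x,d)+w$ with an additional disturbance $\|w(t)\|\le\delta$. Let $\gamma^*(\delta)\in[0,\infty]$ be the infimum of all $\gamma$ for which some stabilising impulsive controller satisfies
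$$\sup_{T,d,w}\,\big(J(T)-\gamma T\big)<\infty\quad\text{for every }x_0. \tag{10}$$
Define $\gamma_{\mathrm{LIF}}(\delta)$ in the same way, but admit only arbitrated loops (1) with smooth $g$, and take the supremum over $z(0)$ as well.

**Theorem 12 (Optimal long-run cost):** Let $B$ be balanced. Then
$$\gamma^*(\delta)\le\gamma_{\mathrm{LIF}}(\delta)\le\gamma^*(\delta')\qquad\text{for all }0\le\delta<\delta'.$$
In particular, $\gamma_{\mathrm{LIF}}(\delta)=\gamma^*(\delta)$ for all but countably many $\delta$.

For $\ell=0$, this is a statement about the least spike rate compatible with stabilisation.

*Proof:* The first inequality is immediate. The last claim follows from the inequalities because $\gamma^*$ is non-decreasing. For the second inequality, we absorb the smaller disturbance into $f$ and may thus assume $\delta=0$. Fix a stabilising impulsive controller that satisfies (10) at level $\delta'$, and call it the *reference*. Fix $0<\eta<1/2$.

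*Step 1: a storage function.* Lemma 5, applied to the reference with $w=0$, gives $W$. Let $X_0:=\{W\le2\}$. All reference trajectories from $X_0$ stay in a ball about the origin of some radius $R_1$. Let $L$ be a Lipschitz constant of $f$ on the ball of radius $R_1+1$. Choose $0<\rho\le1/5$ such that $4\rho L\le\delta'/2$, and such that $\ell$ varies by at most $\eta$ over distances up to $4\rho$ in that ball.

Take a finite $\rho$-net of $X_0$ inside $X_0$, and let $M$ bound (10) on this net. A *position* is a pair $(y,\sigma)$, where $y$ is the state at some time $t$ of a reference trajectory from the net, and
$$\sigma=M+\gamma t-J(t)\ge0$$
is its remaining budget. The states of the positions form a bounded set. Hence there is $M_1\ge M$ such that each of them lies within $\rho$ of the state of a position with $\sigma\le M_1$.

Choose $A$ with $A\rho>M_1$ and $A\delta'/2\ge\gamma+\eta+1$, and define
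$$H(x):=\inf_{(y,\sigma)}\big(\sigma+A\|x-y\|\big).$$
This function is non-negative and Lipschitz, and $H<2A\rho$ on $X_0$.

*Step 2: flow or jump.* Suppose that $H(x)<4A\rho$ and that $H(x+B_i)>H(x)-1$ for all $i$. We claim that, along every free motion $x(\cdot)$ from $x$, the upper right derivative at time zero satisfies
$$D^+H\le\gamma+\eta-\ell(x),\qquad\text{and}\qquad D^+H\le-1-\ell(x)\ \text{ if }H(x)\ge3A\rho. \tag{11}$$

For small $h>0$, take a position $(y,\sigma)$ within $h^2$ of the infimum. Then $\|x-y\|<4\rho$. We also have $H(x)\le M_1+A\rho+A\|x-y\|$, so $H(x)\ge3A\rho$ implies $\|x-y\|>\rho$. Put $\nu:=\delta'/2$ in that case and $\nu:=0$ otherwise.

Define a curve $y(\tau)$, $0\le\tau\le h$, with $y(0)=y$, by letting $y(\tau)-x(\tau)$ keep its direction and shrink at speed $\nu$. It solves $\dot y=f(y,d)+w$ with the same $d$ as $x(\cdot)$ and with $\|w\|\le4\rho L+\nu\le\delta'$. Continue the history of the position with these disturbances.

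If the reference applies its next impulse $B_i$ at a time $\tau\le h$, the resulting position shows that
$$H(x(\tau)+B_i)\le H(x)+h^2+\gamma h-1 .$$
This is impossible for small $h$, by continuity of $H$. Hence the reference follows $y(\cdot)$ up to time $h$, and
$$H(x(h))\le H(x)+h^2+(\gamma+\eta-A\nu)h-\int_0^h\ell(x(\tau))\,\mathrm d\tau .$$
This proves (11).

*Step 3: a global function.* Let $\Phi$ be $C^1$ on $[0,4A\rho)$, equal to the identity on $[0,3A\rho]$, with $\Phi'\ge1$ and $\Phi\to\infty$ at $4A\rho$. Set $\Phi=\infty$ beyond. Let $\Psi$ be $C^1$ with $\Psi(0)=0$ and $\Psi'(\sigma)\ge1+\max_{\{W\le\sigma\}}\ell$. The function
$$P:=\min\{\Phi(H),\ 3A\rho+\Psi(W)\}$$
is non-negative, locally Lipschitz and proper. Define the closed sets $\mathcal D_i':=\{x:P(x+B_i)\le P(x)-1\}$.

Let $x$ lie in none of them. If the first term attains the minimum, Step 2 applies. If the second does, then $x\notin X_0$, so $W(x)>2$. In that case (6) shows that $x$ lies in none of the sets $\mathcal D_i$ of Lemma 5, and (5) gives $D^+P\le-1-\ell(x)$. In both cases, (11) holds with $P$ in place of $H$.

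*Step 4: implementation.* Apply Lemma 6 to $P$ and the sets $\mathcal D_i'$, with $\omega=1+\ell$. Whenever $P_c\ge3A\rho$, we have $\dot P_c\le-1/2$. Hence
$$P(x(t))\le\max\{P(x_0)-t/2,\ 3A\rho\}+\eta .$$
Since $P$ is continuous and proper, solutions exist for all time and satisfy a bound of the form (2). Moreover, $\dot P_c\le\gamma+2\eta-\ell(x)$ almost everywhere, and each event lowers $P_c$ by at least $1-2\eta$. Integration gives
$$(1-2\eta)J(T)\le(\gamma+2\eta)T+P(x_0)+\eta .$$
Thus $\gamma_{\mathrm{LIF}}(0)\le(\gamma+2\eta)/(1-2\eta)$, and $\eta$ was arbitrary. ∎

## IV. An example

We consider Artstein's circles [15] with an integrator,
$$\dot p=v\,p^2,\qquad\dot v=u,\qquad p\in\mathbb C,\quad v\in\mathbb R. \tag{12}$$

**Theorem 13 (Spiking versus continuous control):** The following hold for the plant (12).

1. Two units with impulses $1$ and $-\sqrt2$ and a suitable smooth $g$ stabilise it, with any prescribed positive ultimate bound on $|p|$.
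2. No causal controller for which $p(t)$ is continuous in $(t,x_0)$ stabilises it.
3. No loop (1) stabilises it if $g$ is locally Lipschitz and $g_i>\lambda_i\theta_i$ everywhere for all $i$.
4. No loop (1) with two impulses $1$ and $-1$ and locally Lipschitz $g$ stabilises it, whereas an arbitrated one does.

*Proof:* 1) For $p\ne0$ we have $\frac{\mathrm d}{\mathrm dt}(1/p)=-v$. Choose $v\equiv-1$ if $\operatorname{Re}p_0\ge0$, and $v\equiv1$ otherwise. Then $|p(t)|\le|p_0|/\sqrt{1+|p_0|^2t^2}$, and Corollary 8 applies with $\alpha=0$.

2) Since $\operatorname{Im}(1/p)$ is conserved, each circle $\{|p-\mathrm ia|=a\}$ is invariant under all inputs. For $v_0=0$, the map $p_0\mapsto p(t)$ of this circle is homotopic to the identity and hence onto. At every time, some solution with $\|x_0\|\le2a$ thus has $|p(t)|=2a$. This contradicts (2) when $2a>r$.

3) Assume (2) and take $z(0)=0$. Let $n_i$ count the events of unit $i$. As in [1], the jumps cancel in $\phi_i:=n_i+z_i/\theta_i$ and $y:=x-Bn$. These variables satisfy
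$$\dot y=f(y+B\lfloor\phi\rfloor),\qquad\dot\phi_i=g_i(y+B\lfloor\phi\rfloor)/\theta_i-\lambda_i(\phi_i-\lfloor\phi_i\rfloor).$$
For bounded initial states, these derivatives are bounded and each $\dot\phi_i$ has a positive lower bound. Along a convergent sequence of initial states, every subsequence of solutions therefore has a locally uniform limit point.

The limiting phases are strictly increasing, so the floors converge at all but locally finitely many times. The limit thus solves the same equations, and it is the unique solution of (1) from the limiting initial state. Hence $p(t)$ is continuous in $(t,x_0)$, contradicting part 2.

4) Assume (2). Let $\tau_\pm(p)\in(0,\infty]$ be the time that the unit with impulse $\pm1$ needs to charge from zero at the rest state $(p,0)$. Both are continuous in $p$. If they are equal, the solution from $(p,0)$ with $z(0)=0$ never moves. On the connected set $\{|p|>r\}$ one of them is therefore always smaller, say $\tau_+$.

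Start from a real $p_0>r$ with $v_0=0$ and $z(0)=0$. Whenever $v$ returns to zero, the negative unit has just been reset, so the positive unit fires next. Thus $v\ge0$ and $p(t)\ge p_0$ for all time, a contradiction. If $\tau_-$ is the smaller one, start from $p_0<-r$ instead.

For the arbitrated loop, note that one integer jump gives $v$ the sign used in part 1, with $1\le|v|\le2$. This causal controller stabilises the plant, so Theorem 11 applies. ∎

Part 2 covers all locally Lipschitz analogue feedbacks, including dynamic and time-varying ones with a fixed initial internal state. In particular, the analogue system associated with the controller in part 1 is not even globally practically stable. For nonlinear plants, the necessity question of [1] thus has a negative answer.

Part 3 shows that the advantage requires units that can fall silent. It also relies on the hard threshold, since a smooth neuron model falls under part 2. Part 4 shows that arbitration cannot be dropped from Theorem 11.

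## V. Conclusion

We have compared uncoupled leaky integrate-and-fire units with general causal controllers, for plants with constant input directions and bounded disturbances. With full state information, dense impulses lose nothing in global practical stabilisability. Density is necessary for this when there is an unactuated direction. With balanced impulses and arbitration, connections and additional memory do not lower the infimal worst-case long-run cost, except possibly at countably many disturbance levels.

These are existence results. The input functions may be large and steep, Theorem 4 may need long bursts, and it does not preserve the convergence rate of the reference controller. Computing good input functions remains open, as does the cost question without arbitration. We have not treated output feedback, stochastic disturbances or state-dependent impulses.

## Appendix

We use three published facts.

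**(A)** The solutions of $\dot x\in f(x,\Omega)$ are the free motions. If $f$ is bounded, the free motions from a given point on $[0,T]$ form a compact set in the uniform norm [18].

For the other two, consider a hybrid system $\dot x\in F(x)$ on $\mathcal C$ and $x^+\in G(x)$ on $\mathcal D$. Assume that $\mathcal C,\mathcal D$ are closed, that $F,G$ are locally bounded with closed graphs, that $F$ has non-empty convex values on $\mathcal C$, and that $G$ has non-empty values on $\mathcal D$. A solution is complete if it flows for infinite time or jumps infinitely often.

**(B)** The limit set of a bounded complete solution contains a complete solution [19, Ch. 6].

**(C)** Suppose that a compact set $\mathcal A$ is Lyapunov stable, all solutions are bounded, and all complete solutions converge to $\mathcal A$. Then there is a smooth $W$ that satisfies (4), $\nabla W\cdot F\le-W$ on $\mathcal C$, and $W(G(x))\le W(x)/2$ on $\mathcal D$ [20], [19, Ch. 7].

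For a continuous function $V:\mathbb R^K\to[0,\infty]$ and a point $x$ with $V(x)<\infty$, we consider two properties:

- **(J)** $V(x+q)<V(x)-1$ for some $q\in\mathcal G$.
- **(F)** In some neighbourhood of $x$, $V$ is finite and strictly decreasing along all free motions.

**Lemma 14 (A continuous certificate):** Let $B$ be balanced, let a causal controller with values in $\mathcal G$ achieve $(\beta,r)$, and let $R>r+\beta(r,0)$. Then there are a continuous proper function $V:\mathbb R^K\to[0,\infty)$ and a level $c_0>V(0)$ such that $\{V\le c_0\}\subset\{\|x\|<R\}$, and every point with $V(x)\ge c_0$ satisfies (J) or (F).

*Proof:* Choose $r_1>r$ with $\beta(r_1,0)+r<R$. Call a continuous $V:\mathbb R^K\to[0,\infty]$ a *certificate* if every point of its domain $\{V<\infty\}$ with $\|x\|\ge r_1$ satisfies (J) or (F).

A finite minimum satisfies (J) at a point if one of the functions attaining it does, and it satisfies (F) if all of them do. Certificates are therefore closed under finite minima, and also under adding positive constants. For an open ball $Q$, let $\psi_Q(x):=1/|x|_{\mathbb R^K\setminus Q}$.

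We first show that, if $\rho>\beta(\sigma,0)+r$, some certificate has a domain that contains $\{\|x\|\le\sigma\}$ and lies in $\mathcal O:=\{\|x\|<\rho\}$. Compose $f$ with the projection onto $\overline{\mathcal O}$. This changes nothing in $\mathcal O$, and makes $f$ bounded and globally Lipschitz with some constant $L$.

Let $\mathcal R$ be the union of all certificate domains contained in $\mathcal O$. It is open, and each compact subset of $\mathcal R$ lies in a single such domain. It contains $Q=\mathcal O\cap\{\|x\|<r_1\}$, since $\psi_Q$ is a certificate.

*Step 1: if $x\in\mathcal O$, $q\in\mathcal G$ and $x+q\in\mathcal R$, then $x\in\mathcal R$.* Take a certificate $V$ with domain in $\mathcal O$ and a ball $Q\subset\mathcal O$ around $x$ such that $V\le M<\infty$ on $Q+q$. Then $\min\{V,M+2+\psi_Q\}$ is a certificate, because (J) holds wherever the second term is finite and attains the minimum.

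*Step 2: let $x\in\mathcal O\setminus\mathcal R$ and $T>0$. Some free motion $y$ from $x$ satisfies $y(t)\notin\mathcal R$ for every $t<T$ with $y([0,t])\subset\mathcal O$.* Suppose not, and let $\mathcal R_n:=\{y:|y|_{\mathbb R^K\setminus\mathcal R}>1/n\}$. For each $n$, consider the motions that enter $\mathcal R_n$ before time $T$, with $\|y\|<\rho-1/n$ up to then. These form an increasing open cover of all free motions from $x$. By (A), a single $n$ covers them all.

Let $\mathcal E$ be the set of pairs $(t,y(t))$, where $t\le T$ and $y$ is a free motion from $x$ that avoids $\mathcal R_n$ on $[0,t]$. This set is compact, and all its elements satisfy $t<T$ and $\|y(t)\|<\rho-1/n$. Choose $\varepsilon>0$ with $\varepsilon(1+T)e^{LT}\le1/(2n)$, and put
$$\psi(\xi):=\min_{(t,y)\in\mathcal E}\big(e^{-Lt}\|\xi-y\|-\varepsilon t\big).$$
Then $\psi(x)\le0$. If $\psi(\xi)<\varepsilon$, a minimiser satisfies $\|\xi-y\|<1/(2n)$, so $\xi\in\mathcal O$.

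If in addition $\xi\notin\mathcal R_{2n}$, then $y\notin\overline{\mathcal R_n}$. Given a free motion $\xi(\cdot)$ from $\xi$, we can therefore continue $y$ for a short time with the same disturbance and remain in $\mathcal E$. Grönwall's inequality gives $\psi(\xi(h))\le\psi(\xi)-\varepsilon h$ for small $h$. Hence $\psi$ is strictly decreasing along free motions in $\{\psi<\varepsilon\}\setminus\overline{\mathcal R_{2n}}$.

Take a certificate $V$ with domain in $\mathcal O$ and $V\le M<\infty$ on $\overline{\mathcal R_{2n}}$. Then
$$\min\{V,\ M+1/\max(\varepsilon-\psi,0)\}$$
is a certificate, because the second term satisfies (F) wherever it is finite and attains the minimum. Its domain lies in $\mathcal O$ and contains $x$, a contradiction.

*Step 3: every $x_0$ with $\|x_0\|\le\sigma$ lies in $\mathcal R$.* Suppose that $x_0\notin\mathcal R$. Choose $T$ and then $\varepsilon>0$ such that
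$$\beta(\sigma,T)+r+\varepsilon e^{LT}<r_1,\qquad\beta(\sigma,0)+r+\varepsilon e^{LT}<\rho. \tag{13}$$
We construct a disturbance together with a guide $y$ that avoids $\mathcal R$ and follows the controlled state $x$. Start with $t_0=0$ and $y(0)=x_0+U(0)$. By Step 1, $y(0)\in\mathcal O\setminus\mathcal R$.

Given $t_k<T$ and $y(t_k)\in\mathcal O\setminus\mathcal R$, continue the disturbance by the one from Step 2, for the point $y(t_k)$ and the horizon $T+1$. Let $U$ be the controller's response. Let $t_{k+1}$ be the first time after $t_k$ with $\|U(t)-U(t_k)\|\ge\varepsilon$, or $T$ if that is earlier. Right-continuity gives $t_{k+1}>t_k$. The guide moves freely until $t_{k+1}$ and then jumps by $U(t_{k+1})-U(t_k)\in\mathcal G$. By causality, later choices do not alter $U$ on $[0,t_{k+1}]$.

By construction, $\|x(t)-y(t)\|\le\varepsilon+L\int_0^t\|x-y\|$, so $\|x-y\|\le\varepsilon e^{LT}$. By (13), the guide and its left limits stay in $\mathcal O$. Steps 2 and 1 then give $y(t_{k+1})\notin\mathcal R$, and the construction continues.

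It reaches $T$ after finitely many steps. Otherwise, the response to the limiting disturbance would have no left limit at $\lim_kt_k$. But (13) gives $\|y(T)\|<r_1$, so $y(T)\in\mathcal R$, a contradiction.

*Step 4: gluing.* We return to the original $f$. Take a certificate $V_0$ whose domain contains $\{\|x\|\le r_1\}$ and lies in $\{\|x\|<R\}$, and let $c_0:=1+\max_{\|x\|\le r_1}V_0$. For $j\ge1$, take a certificate $V_j$ with bounded domain containing $\{\|x\|\le j\}$. The function
$$V:=\min\Big\{V_0,\ \min_{j\ge1}\,(c_0+j+V_j)\Big\}$$
is finite and is locally a finite minimum, so it is a certificate. Each sublevel set lies in finitely many bounded domains, so $V$ is proper. Finally, $\{V\le c_0\}$ lies in the domain of $V_0$, and $V<c_0$ for $\|x\|\le r_1$. ∎

*Proof of Lemma 5:* Take $V$ and $c_0$ from Lemma 14, and define
$$\underline V(x):=\min_{q\in\mathcal G}V(x+q),\qquad E:=\min\{V,\ \underline V+1\}.$$
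The function $\underline V$ is continuous because $V$ is continuous and proper. It is unchanged by impulses because $\mathcal G$ is a group. Put
$$\mathcal C:=\{V\le\underline V+1\},\qquad\mathcal D:=\{V\ge\underline V+1\},\qquad\mathcal T:=\mathbb R^K\setminus\mathcal D .$$
On $\mathcal C$, we have $E=V$ and (J) fails. Thus $E$ is strictly decreasing along free motions in $\mathcal C\cap\{V\ge c_0\}$. On $\mathcal D$, we have $E=\underline V+1$, so *no* combination of impulses increases $E$. It remains to find a firing rule on $\mathcal D$ that always leads to the open set $\mathcal T$.

*Step 1: paths to $\mathcal T$.* Let $R_0:=R+b^2/\kappa$, and define the open sets
$$\mathcal N_i:=\{\underline V>c_0\}\cup\{\|v\|<R_0+b\}\cup\{2B_i^\top v<-b^2\}.$$
We claim that every $x$ can be brought to $\mathcal T$ by finitely many single impulses, where $B_i$ is applied only at points of $\mathcal N_i$.

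Let $x^*\in\mathcal T$ minimise $V$ on $x+\mathcal G$. From any point of this coset, sums of impulses lead arbitrarily close to $x^*$. This proves the claim if $\underline V(x)>c_0$.

Otherwise $\|x^*\|<R$. While $\|v\|\ge R_0$, apply an impulse with $B_i^\top v\le-\kappa\|v\|\le-b^2$. This lowers $\|v\|^2$ by at least $b^2$. Once the current state $x$ has $\|v\|<R_0$, choose $n\in\mathbb N^N$ with $x+Bn\in\mathcal T$ and $\|v+Bn\|<R_0$. Apply these impulses one at a time, in the order in which the entries of $\lfloor\tau n\rfloor$ increase for $0\le\tau\le1$. Every intermediate count $n'$ satisfies $\tau n-n'\in[0,1]^N$ for some such $\tau$. Hence $\|v+Bn'\|<R_0+b$, which proves the claim.

*Step 2: a firing rule.* If the loop is not arbitrated, choose linear coordinates on $\mathbb R^K$ in which every coordinate of every $Bn$, $0\ne n\in\mathbb N^N$, is irrational. This is possible because $Bn\ne0$, so each coordinate functional must avoid only countably many hyperplanes. If the loop is arbitrated, take any coordinates. A *box* is a product of bounded open intervals with rational endpoints.

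For $x\in\mathcal D$, take a path from Step 1. Working backwards from its end, surround each point before the last by a box $Q$, labelled with the index $i$ applied there. Choose $Q$ so small that $\overline Q\subset\mathcal N_i$, and that $\overline Q+B_i$ lies in the next box, or in $\mathcal T$ for the final impulse.

The initial boxes of countably many paths cover $\mathcal D$. List these paths one after another, each from its end to its start. This gives labelled boxes $(Q_j,i_j)$ with
$$\overline{Q_j}+B_{i_j}\subset\mathcal T\cup\bigcup_{l<j}Q_l. \tag{14}$$
Define the cells $\mathcal P_j:=(\mathcal D\cap\overline{Q_j})\setminus\bigcup_{l<j}Q_l$, and let $\mathcal D_i$ be the union of the cells with label $i$. The cells are closed and cover $\mathcal D$. They are locally finite, because $Q_j$ meets no later cell. Hence the sets $\mathcal D_i\subset\mathcal N_i$ are closed, and their union is $\mathcal D$.

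*Step 3: every burst ends.* Let
$$G(x):=\{x+B_S:\ S\text{ admissible},\ x\in\mathcal D_i\text{ for all }i\in S\},$$
and call a sequence with $x_{k+1}\in G(x_k)$ a *chain*.

A step with $|S|\ge2$ starts in two different cells. It thus starts on the boundary of a box, at a point with a rational coordinate. Any two terms of a chain differ by some $Bn$ with $0\ne n\in\mathbb N^N$, so each coordinate is rational at most once along the chain. A chain therefore has at most $K$ such steps. By (14), a single impulse from $\mathcal P_j$ with label $i_j$ leads to a point that lies only in cells of smaller index. Hence there is no infinite chain.

The starting points that permit a given finite sequence of sets $S$ form a closed set. If a compact set $X$ admitted arbitrarily long chains, then so would a single point of $X$, and König's lemma would give an infinite chain. Chains from $X$ therefore have bounded length, and the set $\Gamma(X)$ of all points on them, including $X$, is compact. Since only finitely many sequences of sets $S$ occur, $\Gamma$ also commutes with intersections of decreasing families of compact sets.

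*Step 4: the attractor.* Let $\mathcal A:=\Gamma(\{V\le c_0\})$. Then $0\in\mathcal A$, $\Gamma(\mathcal A)=\mathcal A$, and $E\le c_0$ on $\mathcal A$.

Along a chain from $\{V\le c_0\}$ we have $\underline V\le c_0$ and $\|p\|<R$. A step from a point with $\|v\|<R_0+b$ ends with $\|v\|<R_0+2b$. At any other step, $\mathcal D_i\subset\mathcal N_i$ gives $2B_i^\top v<-b^2$ for all $i\in S$, so $\|v+B_S\|<\|v\|$. Thus $\|v\|<R_0+2b=R+c(B)$ on $\mathcal A$.

Consider the hybrid system $\dot x\in f(x,\Omega)$ on $\mathcal C$ and $x^+\in G(x)$ on $\mathcal D$. It has the regularity required in (B) and (C), and $\max\{E,c_0\}$ does not increase along its solutions. Every point of a solution lies on a chain that starts at the initial state or on an interval of flow. A solution from $x$ therefore stays in the compact set
$$\Gamma\big(\{x\}\cup\{V\le\max(E(x),c_0)\}\big). \tag{15}$$
If $x$ is close enough to $\mathcal A$, this set lies in
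$$\Gamma\big(\{y:|y|_{\mathcal A}\le\varepsilon\}\cup\{V\le c_0+\varepsilon\}\big).$$
These compact sets decrease to $\Gamma(\mathcal A)=\mathcal A$ as $\varepsilon\downarrow0$. Hence $\mathcal A$ is Lyapunov stable.

Suppose that a complete solution never meets $\{V\le c_0\}$. Then $E$ is non-increasing along it, so $E$ is constant on its limit set, where also $V\ge c_0$. By (B), the limit set contains a complete solution. That solution cannot flow on any interval, since $E$ would decrease. It is thus an infinite chain, contradicting Step 3.

Every complete solution therefore meets $\{V\le c_0\}$, and by (15) it stays in $\mathcal A$ afterwards. Fact (C) now gives (4)–(6). ∎
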